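# Partially Linear Additive Functional Regression with a Sampled Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the partially linear continuously additive model when the functional predictor is latent and each of the $n$ subjects supplies $m$ conditionally independent, unbiased replicates of it. The leading case is a distribution function known through a sample of size $m$. We assume bounded predictors, bounded noise variances, an identifiable linear part, and an additive surface of known Hölder smoothness $s>3/2$. The laws of the predictors and of the errors are otherwise arbitrary. However large $s$ is, an estimator of the linear part that is root-$n$ consistent under every such law exists if and only if $m$ is at least of order $n$. If the projection of the scalar predictors on the functional part is as smooth as the surface, the threshold for uniform root-$n$ estimation falls to $n^{1/(2s)}/\log n$. We determine the minimax rate between these two cases, the optimal length of confidence intervals that do not rely on the projection assumption, and the minimax prediction rate. These rates are exact up to constants for every $m\ge2$.

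**Key words and phrases:** Distribution regression; Functional data; Latent confounder; Measurement error; Minimax rate.

## 1. Introduction

Scalar-on-function regression has developed along three lines: linear models (Cai and Yuan, 2012), fully nonparametric models (Ferraty and Vieu, 2006), and structured models between the two. The continuously additive model of Müller et al. (2013) and McLean et al. (2014) belongs to the third line. Wang and Ruppert (2015) obtained its optimal prediction rate under an eigenvalue condition. Liu et al. (2022) added scalar predictors, which gives

$$
Y=\Phi_{F_0}(X)+\mathbf Z^\top\boldsymbol\theta_0+\epsilon,\qquad \Phi_F(X)=\int_{\mathcal T}F(t,X(t))\,dt. \tag{1.1}
$$

They proved root-$n$ consistency and asymptotic normality for an estimator of $\boldsymbol\theta_0$. Their theory requires that $X$ be observed exactly, and that the projection of $\mathbf Z$ on the functional part be smooth.

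In the application of Liu et al. (2022), $X$ is the distribution function of age in a country. Model (1.1) suits predictors of this kind. For a distribution function $X$ on $[0,1]$ and a smooth $G$, Fubini's theorem gives

$$
\int_0^1G(u,X^{-1}(u))\,du=\Phi_F(X),\qquad F(t,x)=\int_0^1G(u,0)\,du+\int_x^1\partial_tG(u,t)\,du .
$$

The model therefore covers moments, smooth linear functionals of the quantile function, and Gini's mean difference. Outside a census, however, a distribution is known only through a sample. The same difficulty arises when $X$ is a subject's mean curve, measured on several days (Crainiceanu et al., 2009). This raises a basic question: how many observations per subject are needed to adjust for $X$?

Several lines of work bear on this question. Szabó et al. (2016) and Bachoc et al. (2023) gave upper bounds on the prediction error of kernel regression on sampled distributions, and Xie and Ogden (2026) proposed a bias correction for scalar-on-density regression. The closest minimax result is that of Yan and Yao (2026), who found the prediction rate for functional *linear* regression with discretely observed curves and no scalar predictors. Deconvolution methods (Fan and Truong, 1993; Delaigle et al., 2008) allow a nonlinear regression function. They assume that the measurement error is independent of the predictor, which fails for an empirical distribution function.

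Here we answer the question for surfaces of Hölder smoothness $s>3/2$, with no eigenvalue condition and no model for the measurement error. With $m$ replicates per subject, the cost of not observing $X$ is governed by

$$
\Delta=\Delta_1+\Delta_2,\qquad \Delta_1=(nm)^{-1/2},\qquad \Delta_2=\{m\min(m,\log n)\}^{-s}. \tag{1.2}
$$

Let $\rho\in[0,1]$ index the smoothness of the projection of $\mathbf Z$, from no assumption ($\rho=0$) to the smoothness of $F_0$ ($\rho=1$). We show that the minimax squared error for $\boldsymbol\theta_0$ is of order $n^{-1}+\Delta^{1+\rho}$. When $\rho=0$, root-$n$ estimation needs $m\gtrsim n$, and this remains true in asymptotics with a fixed law. The optimal confidence interval that is valid for $\rho=0$ has squared length of order $n^{-1}+\Delta_1^{1+\rho}+\Delta_2$. Thus, an interval can adapt to $\rho$ in one of the two sampling terms, but not in the other.

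The proofs draw on several known ideas. Unbiased estimation of polynomial approximations, paired with moment-matching lower bounds, comes from Lepski et al. (1999) and Cai and Low (2011). The resolution $\{m\min(m,\log n)\}^{-1/2}$ was found for binomial mixing distributions by Tian et al. (2017) and Vinayak et al. (2019). We estimate the covariance operator without bias, as do Yan and Yao (2026), and restore its positivity in the spirit of Datta and Zou (2017). Our treatment of the linear part is related to minimax linear estimation and bias-aware inference (Hirshberg and Wager, 2021; Armstrong et al., 2020).

Section 2 gives the estimator and the results for the linear part. Section 3 treats confidence intervals and prediction, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

We end this section with some notation. For operators, $\|\cdot\|_{op}$ and $\|\cdot\|_{hs}$ are the operator and Hilbert–Schmidt norms, $(f\otimes g)h=\langle g,h\rangle f$, and $A\preceq B$ means that $B-A$ is nonnegative definite. The Hölder norm $\|F\|_s$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of these derivatives. The corresponding space is $C^s$. Positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed quantities $d,p,s,R,\kappa$ introduced below and, where relevant, on the confidence level. Every $O_p$ bound is uniform in $n\ge3$, in $m$, and over the stated class of laws.

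## 2. Debiased partially linear additive estimator

Let $\mathcal T=[0,1]^d$, let $X:\mathcal T\to[0,1]$ be a measurable random function, and let $\mathbf Z\in[-1,1]^p$. We observe $(Y_i,\mathbf Z_i,V_{i1},\ldots,V_{im})$ for $i=1,\ldots,n$, where $m\ge2$ and the measurable random functions $V_{ij}$ are replicates of $X_i$.

In the *distributional case*, $X_i$ is a distribution function on $\mathcal T$ and $V_{ij}(t)=1\{O_{ij}\le t\}$, where the $O_{ij}$ are drawn from $X_i$. We allow $m=\infty$, meaning that $X_i$ is observed and $\Delta_1=\Delta_2=0$.

The estimator uses features that are polynomial in $X(t)$, because these can be estimated without bias. Fix $s>3/2$ and put $s'=(s+3/2)/2$. Define $c_0>0$ by $33c_0^2\{2+4s/(s'-3/2)\}=1$, and set

$$
N=\big\lceil\min\{m/2,\ c_0(m\log n)^{1/2}\}\big\rceil,\qquad J=\big\lceil n^{1/(2s+2d+1)}\big\rceil .
$$

For $j\in\{0,1,\ldots\}^d$ and $0\le k<N$, let

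$$
\phi_j(t)=\prod_{l=1}^d\cos\{j_l(t_l+1)\},\qquad q_k(x)=\cos\{k\arccos(x/2)\},
$$

so that $q_k$ is a polynomial of degree $k$. For $\nu=(j,k)$, write $|\nu|=1+\max(j_1,\ldots,j_d,k)$. The feature vector $U\in\ell^2$ has coordinates

$$
U_\nu=w_\nu\int_{\mathcal T}\phi_j(t)q_k(X(t))\,dt,\qquad
w_\nu=\begin{cases}|\nu|^{-s'},&|\nu|\le J,\\ J^{s'-s}|\nu|^{-s'},&|\nu|>J.\end{cases} \tag{2.1}
$$

Put $W=(\mathbf Z,U)\in\mathbb R^p\oplus\ell^2$.

For each subject, form two disjoint groups of $m'=\lfloor m/2\rfloor$ replicates. In (2.1), replace each power $X(t)^l$ by the average of all products of $l$ distinct replicates from the first group, evaluated at $t$. This gives an estimate $W_i'$ of $W_i$, and the second group gives $W_i''$. When $m=\infty$, take $N=\infty$ and $W_i'=W_i''=W_i$.

Let $\widehat T$ be obtained from

$$
\frac1{2n}\sum_{i=1}^n(W_i'\otimes W_i''+W_i''\otimes W_i')
$$

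by setting its negative eigenvalues to zero. The estimator is

$$
(\widehat{\boldsymbol\theta},\widehat H)=(\widehat T+\lambda I)^{-1}\frac1{2n}\sum_{i=1}^nY_i(W_i'+W_i''),\qquad \widehat\Phi(X)=\langle U,\widehat H\rangle. \tag{2.2}
$$

It can be computed from the Gram matrix of the $2n$ vectors $W_i',W_i''$.

We now state the assumptions, in which $R\ge1$ and $\kappa\in(0,1/2]$ are fixed.

**(A1)** The subjects are i.i.d. and follow (1.1). Given $(X,\mathbf Z)$, the variables $\epsilon,V_1,\ldots,V_m$ are independent, the $V_j$ are identically distributed, and, for all $t$,

$$
E[\epsilon|X,\mathbf Z]=0,\quad E[\epsilon^2|X,\mathbf Z]\le1,\quad E[V_j(t)|X,\mathbf Z]=X(t),\quad \mathrm{Var}(V_j(t)|X,\mathbf Z)\le1 .
$$

**(A2)** $\|F_0\|_s\le R$ and $\|\boldsymbol\theta_0\|\le R$.

The law of the replicate errors is unknown. It may depend on $(X,\mathbf Z)$, and the errors may be arbitrarily dependent across $t$.

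Let $\mathcal A$ be the $L^2$ closure of $\{\Phi_G(X):G\in C^s\}$. Let $\bar{\mathbf Z}$ be the componentwise projection of $\mathbf Z$ on $\mathcal A$, and put $\boldsymbol\eta=\mathbf Z-\bar{\mathbf Z}$. Define

$$
\omega(\lambda)=\max_{l\le p}\inf_{G\in C^s}\big[E\{\bar Z_l-\Phi_G(X)\}^2+\lambda\|G\|_s^2\big].
$$

**(A3)** $\Sigma_1:=E[\boldsymbol\eta\boldsymbol\eta^\top]\succeq\kappa I$.

**(A4)** $\omega(\lambda)\le R^2\lambda^\rho$ for all $\lambda>0$, where $\rho\in[0,1]$.

Assumption (A3) identifies $\boldsymbol\theta_0$. Assumption (A4) always holds with $\rho=0$, as the choice $G=0$ shows. It holds with $\rho=1$ if each $\bar Z_l$ equals $\Phi_{G_l}(X)$ with $\|G_l\|_s\le R$, which is the Hölder counterpart of the projection assumption of Liu et al. (2022).

Let $\mathcal P_\rho$ be the class of laws of $(X,\mathbf Z,Y,V_1)$ satisfying (A1)–(A4), and let $\mathcal D_\rho$ be its distributional subclass. The upper bounds below hold over $\mathcal P_\rho$, while the lower bounds already hold over $\mathcal D_\rho$.

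**Theorem 1.** *Let $s>3/2$, $\rho\in[0,1]$, and $\lambda=n^{-1}+\Delta$. Uniformly over $\mathcal P_\rho$,*

$$
\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2=O_p(n^{-1}+\Delta^{1+\rho}).
$$

*Conversely, for all large $n$ and all $m$, with the infimum taken over all estimators,*

$$
\inf_{\widetilde{\boldsymbol\theta}}\sup_{P\in\mathcal D_\rho}P\big\{\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\ge c(n^{-1}+\Delta^{1+\rho})\big\}\ge c .
$$

In a minimax bound, the least favorable law may change with $n$. The next theorem concerns a fixed law.

**Theorem 2.** *Let $s>3/2$, $m=m_n$, and $\lambda=n^{-1}+\Delta$.*

*(i) Fix a law in $\mathcal P_\rho$. If $\liminf m_n/n>0$, or if $n\Delta^{1+\rho}\to0$, then*

$$
\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}),\qquad \Sigma_2=E[\epsilon^2\boldsymbol\eta\boldsymbol\eta^\top].
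$$

*(ii) If $\liminf m_n/n=0$, there is a law of $(X,\mathbf Z)$ with the following property. For every sequence of estimators $\widetilde{\boldsymbol\theta}$, there is a fixed law in $\mathcal D_0$, with this marginal and with $F_0$ infinitely differentiable, under which $\sqrt n(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)$ is not bounded in probability.*

**Remark 1.** The estimator does not use $\rho$, and the limit in (i) has the form found by Liu et al. (2022) for fully observed curves. By Theorem 1, uniform root-$n$ estimation over $\mathcal P_\rho$ is possible exactly when

$$
m\gtrsim\max\big\{n^{(1-\rho)/(1+\rho)},\ n^{1/\{s(1+\rho)\}}/\log n\big\}.
$$

Smoothness of the projection is therefore unnecessary when $X$ is observed, but determines the required sample size when it is not. For $s=2$, it lowers the threshold from $n$ to $n^{1/4}/\log n$.

**Remark 2.** In regular parametric panel models, bias correction allows $m=o(n)$ (Hahn and Newey, 2004). Theorem 2(ii) shows that no correction achieves this throughout $\mathcal P_0$. To see why, consider a feature of $X$ that varies across subjects by $(nm)^{-1/4}$. Its coefficient cannot be estimated consistently. The feature may nevertheless be strongly correlated with $\mathbf Z$, and it then confounds $\boldsymbol\theta_0$ by $(nm)^{-1/4}$. This is the source of $\Delta_1$. The term $\Delta_2$ comes from oscillations of $F_0(t,\cdot)$ that are too fine for $m$ draws to resolve.

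## 3. Confidence intervals and prediction

### 3.1 Confidence intervals

Assumption (A4) concerns an unobserved predictor, so it is desirable that coverage not depend on it. We consider the first coordinate $\theta_{01}$. Let $e$ be the corresponding unit vector in $\mathbb R^p\oplus\ell^2$, take $\lambda=n^{-1}+\Delta$, and put $\widehat u=(\widehat T+\lambda I)^{-1}e$. Define

$$
\widehat{\mathcal I}=\Big[\widehat\theta_1\pm K\big\{\lambda\|\widehat u\|+(n^{-1}+\Delta_2)^{1/2}\langle\widehat u,e\rangle^{1/2}\big\}\Big].
$$

**Theorem 3.** *Let $s>3/2$ and $\alpha\in(0,1/2)$. There is a constant $K=K(\alpha,d,p,s,R)$ such that $\widehat{\mathcal I}$ has coverage at least $1-\alpha$ for all $n\ge3$, all $m\ge2$, and all laws satisfying (A1) and (A2). For each $\rho\in[0,1]$, uniformly over $\mathcal P_\rho$, its length satisfies*

$$
|\widehat{\mathcal I}|^2=O_p(n^{-1}+\Delta_1^{1+\rho}+\Delta_2).
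$$

*Conversely, for all large $n$ and all $m$, any interval $\mathcal I$ with coverage at least $1-\alpha$ over $\mathcal D_0$ satisfies*

$$
\sup_{P\in\mathcal D_\rho}P\big\{|\mathcal I|^2\ge c(n^{-1}+\Delta_1^{1+\rho}+\Delta_2)\big\}\ge c.
$$

**Remark 3.** Over $\mathcal P_1$, root-$n$ estimation requires $m\gtrsim n^{1/(2s)}/\log n$. An interval that has root-$n$ length over $\mathcal P_1$ and remains valid over $\mathcal P_0$ exists exactly when $m\gtrsim n^{1/s}/\log n$.

### 3.2 Prediction

Following Liu et al. (2022), we use the risk $\mathcal R(\widehat\Phi)=E^*\{\widehat\Phi(X^*)-\Phi_{F_0}(X^*)\}^2$, where $E^*$ averages over an independent, fully observed copy $X^*$ of $X$.

**Theorem 4.** *Let $s>3/2$, $\lambda_0=n^{-(2s+d)/(2s+2d+1)}$, and $\lambda=\lambda_0+\Delta$. Then $\mathcal R(\widehat\Phi)=O_p(\lambda_0+\Delta)$ uniformly over $\mathcal P_0$. Conversely, for all large $n$ and all $m$,*

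$$
\inf_{\widetilde\Phi}\sup_{P\in\mathcal D_1}P\{\mathcal R(\widetilde\Phi)\ge c(\lambda_0+\Delta)\}\ge c.
$$

**Remark 4.** The rates of Wang and Ruppert (2015) and Liu et al. (2022) involve an assumed eigenvalue decay, whereas $\lambda_0$ depends only on $s$ and $d$. For example, when $d=1$ and $s=2$, the rate with fully observed curves is $n^{-5/7}$. It is retained exactly when $m\gtrsim n^{3/7}$.

## 4. Conclusion

We have determined how many replicates per subject are needed for estimation, inference, and prediction in the partially linear additive functional model with $s>3/2$. For the linear part, smoothness of the regression surface alone never removes the need for order $n$ replicates. Smoothness of the projection of the scalar predictors does remove it.

The tuning parameters use $s$, the interval also uses $R$, and the constant $K$ supplied by the proof is conservative. Data-driven choices and their numerical performance remain to be studied. The range $s\le3/2$ and unequal numbers of replicates are not covered.

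## Supplementary Material

### S1. Auxiliary lemmas

Write

$$
T=E[W\otimes W],\quad T_n=\frac1n\sum_iW_i\otimes W_i,\quad M=T_n+\lambda I,\quad \widehat M=\widehat T+\lambda I .
$$

Let $\mathcal N(\lambda)=tr\{T(T+\lambda I)^{-1}\}$ and $\|y\|_n^2=n^{-1}\sum_iy_i^2$. The $\phi_j$ are orthogonal on $[-1,\pi-1]^d\supset\mathcal T$, with squared norms at most $\pi^d$. The Bessel and Cauchy–Schwarz inequalities give, respectively,

$$
\sum_j\Big(\int_{\mathcal T}f\phi_j\Big)^2\le\pi^d\int_{\mathcal T}f^2,\qquad \Big\|M^{-1/2}\frac1n\sum_iy_iW_i\Big\|\le\|y\|_n. \tag{S.1}
$$

**Lemma 1.** *(a) For each $G\in C^s$, there is $g\in\ell^2$ such that $\|g\|\le C\|G\|_s$ and $|\Phi_G(X)-\langle U,g\rangle|\le C\Delta_2^{1/2}\|G\|_s$ for all $X$.*

*(b) $\|W\|\le C$, and $\langle U,g\rangle\in\mathcal A$ for all $g\in\ell^2$.*

*(c) $\mathcal N(\lambda)\le Cn\lambda$ for $\lambda\ge\lambda_0$, and $\lambda\mathcal N(\lambda)\to0$ uniformly as $\lambda\to0$.*

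*Proof.* The function $(t+\mathbf 1,y)\mapsto G(t,2\cos y)$ is $C^s$ on $[1,2]^d\times[\pi/3,\pi/2]$. By extension, cutoff, and reflection, it is the restriction of a function that is even and $2\pi$-periodic in each variable and has norm at most $C\|G\|_s$. Let $c_\nu$ be the cosine coefficients of this function.

We use two consequences of Jackson's theorem (DeVore and Lorentz, 1993). First, $\sum_{|\nu|\ge L}c_\nu^2\le CL^{-2s}\|G\|_s^2$ for $L\ge1$. Second, the de la Vallée Poussin mean in $y$, with multipliers $\tau_k=\min\{1,2(1-k/N)\}$ for $k<N$, has uniform error at most $CN^{-s}\|G\|_s$.

Take $g_\nu=\tau_kc_\nu/w_\nu$. Summing over dyadic blocks gives

$$
\|g\|^2\le\sum_{|\nu|\le J}|\nu|^{2s'}c_\nu^2+J^{2s-2s'}\sum_{|\nu|>J}|\nu|^{2s'}c_\nu^2\le C\|G\|_s^2.
$$

For each $k$, the series in $j$ converges in $L^2(dt)$, so $\langle U,g\rangle$ is the additive functional of the de la Vallée Poussin mean. Since $N^{-2s}\le C\Delta_2$, this proves (a) for finite $N$. The case $N=\infty$ follows by taking a limit, using the bound on $\|U\|$ below.

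Since $|q_k|\le1$ on $[0,1]$ and $w_\nu\le|\nu|^{-s'}$, (S.1) gives

$$
\sum_{|\nu|>L}U_\nu^2\le\pi^d\sum_{k\ge0}\max(L,1+k)^{-2s'} .
$$

Taking $L=0$ shows that $\|U\|\le C$. Each $U_\nu$ lies in $\mathcal A$, so (b) follows.

For $L\ge1$, the last display is at most $CL^{1-2s'}$. For $L=J$, the extra factor in the weights improves the bound to $CJ^{1-2s}$. Also, $T(T+\lambda I)^{-1}$ is dominated by both $I$ and $T/\lambda$. Computing its trace in the coordinate basis yields

$$
\mathcal N(\lambda)\le p+J^{d+1}+CJ^{1-2s}/\lambda,\qquad \mathcal N(\lambda)\le p+L^{d+1}+CL^{1-2s'}/\lambda .
$$

These inequalities give the two claims in (c). ∎

**Lemma 2.** *Under (A1), $E[W'|X,\mathbf Z]=W$ and $E[\|W'-W\|^2|X,\mathbf Z]\le v$, where $v$ is deterministic and $(v+v^2)/n\le C\Delta^2$. The same holds for $W''$.*

*Proof.* We may assume $m<\infty$. Condition on $(X,\mathbf Z)$, fix $t$, and write $x=X(t)$. Expanding each product around $x$ shows that the estimate of $q_k(x)$ equals

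$$
\widehat q_k=\sum_{l=0}^k\frac{q_k^{(l)}(x)}{l!}\binom{m'}{l}^{-1}\sum_{A\subset\{1,\ldots,m'\},\,|A|=l}\ \prod_{j\in A}\{V_j(t)-x\}.
$$

Products over distinct sets $A$ are orthogonal. Hence $\widehat q_k$ is unbiased, and

$$
\mathrm{Var}(\widehat q_k)\le\sum_{l=1}^k\{q_k^{(l)}(x)/l!\}^2\binom{m'}l^{-1}.
$$

The derivative of $\arccos$ is bounded by $2$ on the complex disc of radius $3/4$. Therefore $|q_k(z)|\le\exp(k|z-x|)$ when $|z-x|\le1/2$. Cauchy's estimate with radius $l/(2k)$ gives $|q_k^{(l)}(x)|/l!\le(2k/l)^l\exp(l/2)$. Using $\binom{m'}l\ge(m'/l)^l$ and $m'\ge m/3$, we obtain

$$
\mathrm{Var}(\widehat q_k)\le\sum_{l\ge1}(33k^2/m)^l/l^l\le\exp(33k^2/m)-1.
$$

Put $\delta=33c_0^2$, so that $\exp(33k^2/m)\le n^\delta$ for $k<N$. By (S.1), we may take

$$
v=\pi^d\sum_{k<N}(1+k)^{-2s'}\{\exp(33k^2/m)-1\}\le\frac Cm\big(1+m^{3/2-s'}n^\delta\big).
$$

The inequality uses $\exp(y)-1\le y\exp(y)$, a split of the sum at $k=\sqrt m$, and $s'>3/2$.

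If $m^{s'-3/2}\ge n^\delta$, then $v\le C/m$, and so $(v+v^2)/n\le C\Delta_1^2$. Otherwise, the choice of $c_0$ gives $m^{4s}<n^{1-2\delta}$. In that case, $(v+v^2)/n\le Cn^{2\delta-1}\le Cm^{-4s}\le C\Delta_2^2$. ∎

Let $H_0$ be the vector that Lemma 1(a) assigns to $F_0$. Put $\beta_0=(\boldsymbol\theta_0,H_0)$, $\widehat\beta=(\widehat{\boldsymbol\theta},\widehat H)$, and $r=\Phi_{F_0}(X)-\langle U,H_0\rangle$. Then

$$
\|\beta_0\|\le C,\qquad |r|\le C\Delta_2^{1/2},\qquad r\in\mathcal A. \tag{S.2}
$$

**Lemma 3.** *Assume (A1) and (A2), and let $\lambda>0$ satisfy $\lambda\ge\Delta$.*

*(a) There is a random variable $\Lambda$ with $E\Lambda^2\le C$ such that $M\preceq\Lambda\widehat M$ and $\widehat M\preceq\Lambda M$.*

*(b) There is a random vector $\xi$ with $E\|\xi\|^2\le C\lambda^2$ such that*

$$
\widehat M(\widehat\beta-\beta_0)=\frac1n\sum_i(\epsilon_i+r_i)W_i+\xi .
$$

*(c) For any $\lambda'\ge\lambda_0$, we have $T+\lambda'I\preceq O_p(1)(T_n+\lambda'I)$.*

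*Proof.* The operators $W_i'\otimes W_i''-W_i\otimes W_i$ are independent and centered. By Lemma 2 and conditional independence of the two groups, their squared Hilbert–Schmidt norms have mean at most $C(v+v^2)$. Removing negative eigenvalues is the Hilbert–Schmidt projection on the convex cone of nonnegative operators, and this cone contains $T_n$. Hence $E\|\widehat T-T_n\|_{hs}^2\le C\Delta^2$. Part (a) follows with $\Lambda=1+\|\widehat T-T_n\|_{op}/\lambda$.

Since $Y_i=\langle W_i,\beta_0\rangle+r_i+\epsilon_i$, the identity in (b) holds with

$$
\xi=\frac1{2n}\sum_iY_i(W_i'+W_i''-2W_i)+(T_n-\widehat T-\lambda I)\beta_0 .
$$

The first term is an average of independent centered vectors and has second moment at most $Cv/n$. This proves (b).

For (c), put $\Gamma=\|(T+\lambda'I)^{-1/2}(T_n-T)\|_{hs}/\sqrt{\lambda'}$. Lemma 1 gives $E\Gamma^2\le C\mathcal N(\lambda')/(n\lambda')\le C$. For any $h$, the numbers $x=\|(T+\lambda'I)^{1/2}h\|$ and $y=\|(T_n+\lambda'I)^{1/2}h\|$ satisfy $x^2\le y^2+\Gamma xy$. Thus $x\le(1+\Gamma)y$. ∎

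### S2. Upper bounds

**Proof of the upper bound in Theorem 1.** It suffices to treat the first coordinate. By Lemma 3(b),

$$
\widehat\theta_1-\theta_{01}=\langle\widehat u,\xi\rangle+\frac1n\sum_i\langle\widehat u,W_i\rangle(\epsilon_i+r_i). \tag{S.3}
$$

Let $\mathbf a$ be the first column of $\Sigma_1^{-1}$. We compare $\langle\widehat u,W_i\rangle$ with $\mathbf a^\top\boldsymbol\eta_i$.

Choose $G_1,\ldots,G_p$ attaining the infima in $\omega(\lambda)$ to within $\lambda$, and apply Lemma 1(a) to $\sum_la_lG_l$. Since $\Delta_2\le\lambda$, we obtain $g\in\ell^2$ for which $\delta=\mathbf a^\top\bar{\mathbf Z}-\langle U,g\rangle$ and $u^*=(\mathbf a,-g)$ satisfy

$$
E\delta^2+\lambda\|u^*\|^2\le C\{\omega(\lambda)+\lambda\},\qquad \langle u^*,W\rangle=\mathbf a^\top\boldsymbol\eta+\delta .
$$

Put $\zeta=n^{-1}\sum_i(\mathbf a^\top\boldsymbol\eta_i)W_i-e$. Because $E[\mathbf Z\boldsymbol\eta^\top]=\Sigma_1$ and $\boldsymbol\eta$ is orthogonal to $\mathcal A$, we have $E\zeta=0$ and $E\|\zeta\|^2\le C/n$. Moreover,

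$$
\widehat M(u^*-\widehat u)=\zeta+\frac1n\sum_i\delta_iW_i+(\widehat T-T_n+\lambda I)u^* .
$$

Define

$$
Q=\|M^{-1/2}\zeta\|+\{\omega(\lambda)+\lambda\}^{1/2}.
$$

By Lemma 3(a) and its proof, $\|M^{1/2}\widehat M^{-1}M^{1/2}\|_{op}\le\Lambda$ and $\|\widehat T-T_n+\lambda I\|_{op}\le\Lambda\lambda$. Together with (S.1), these bounds give $\|M^{1/2}(\widehat u-u^*)\|=O_p(1)Q$. Therefore $h_i=\langle\widehat u,W_i\rangle-\mathbf a^\top\boldsymbol\eta_i$ satisfies

$$
\|h\|_n+\sqrt\lambda\|\widehat u\|=O_p(1)Q. \tag{S.4}
$$

Subtracting $n^{-1}\sum_i\mathbf a^\top\boldsymbol\eta_i\epsilon_i$ from (S.3) leaves four terms.

- The term $\langle\widehat u,\xi\rangle$ is $O_p(\lambda)\|\widehat u\|$.
- Given all predictors and replicates, $n^{-1}\sum_ih_i\epsilon_i$ is centered with variance at most $\|h\|_n^2/n$.
- By (S.2), $|n^{-1}\sum_ih_ir_i|\le C\sqrt\lambda\|h\|_n$.
- By (S.2), $n^{-1}\sum_i\mathbf a^\top\boldsymbol\eta_ir_i$ is centered with variance at most $C\lambda/n$.

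Using (S.4) and $n^{-1}\le\lambda\le Q^2$, we conclude that

$$
\widehat\theta_1-\theta_{01}=\frac1n\sum_i\mathbf a^\top\boldsymbol\eta_i\epsilon_i+O_p(1)\sqrt\lambda\,Q. \tag{S.5}
$$

The first term is $O_p(n^{-1/2})$. By (A4) and $\lambda\le3$,

$$
\lambda Q^2\le2\|\zeta\|^2+C\lambda^{1+\rho}=O_p(n^{-1}+\Delta^{1+\rho}). \tag{S.6}
$$

This proves the bound. ∎

**Proof of Theorem 2(i).** The expansion (S.5) holds for each coordinate. By the central limit theorem, it is enough to show that $\lambda Q^2=o_p(1/n)$.

Under either condition, $\lambda\to0$. Then $\omega(\lambda)\to0$, because each $\bar Z_l$ lies in $\mathcal A$. Along indices where $\Delta=O(1/n)$, this gives $\lambda\{\omega(\lambda)+\lambda\}=o(1/n)$, which covers the case $\liminf m_n/n>0$. Along indices where $\Delta>1/n$, the same quantity is at most $C\Delta^{1+\rho}$. Hence it is $o(1/n)$ under either condition.

It remains to bound $\lambda\|M^{-1/2}\zeta\|^2$. Put $\lambda'=\lambda+\lambda_0$. The operator $\lambda(T_n+\lambda I)^{-1}$ increases with $\lambda$, so Lemma 3(c) gives

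$$
\lambda\|M^{-1/2}\zeta\|^2\le O_p(1)\,\lambda'\|(T+\lambda'I)^{-1/2}\zeta\|^2 .
$$

The mean of $\lambda'\|(T+\lambda'I)^{-1/2}\zeta\|^2$ is at most $n^{-1}E[(\mathbf a^\top\boldsymbol\eta)^2L_n]$, where $L_n=\lambda'\|(T+\lambda'I)^{-1/2}W\|^2$. By Lemma 1, $L_n\le C$ and $EL_n=\lambda'\mathcal N(\lambda')\to0$. Since $(\mathbf a^\top\boldsymbol\eta)^2$ is a fixed integrable variable, the mean is $o(1/n)$. ∎

**Proof of coverage and length in Theorem 3.** We have

$$
\|T_n^{1/2}\widehat u\|^2\le\Lambda\langle\widehat u,\widehat M\widehat u\rangle=\Lambda\langle\widehat u,e\rangle .
$$

Write $n^{-1}\sum_i\langle\widehat u,W_i\rangle\epsilon_i=n^{-1/2}\|T_n^{1/2}\widehat u\|\,\Xi$. Conditioning on the predictors and replicates shows that $E\Xi^2\le1$. By (S.2) and (S.3),

$$
|\widehat\theta_1-\theta_{01}|\le\frac{\|\xi\|}{\lambda}\,\lambda\|\widehat u\|+\Lambda^{1/2}\big(n^{-1/2}|\Xi|+C\Delta_2^{1/2}\big)\langle\widehat u,e\rangle^{1/2}.
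$$

The variables $\|\xi\|/\lambda$, $\Lambda$, and $\Xi$ have bounded second moments under (A1) and (A2) alone. Markov's inequality gives the coverage for a sufficiently large $K$.

Over $\mathcal P_\rho$, (S.6) implies $Q=O_p(1)$. Hence, by (S.4),

$$
\langle\widehat u,e\rangle\le\Lambda\big(\|\mathbf a^\top\boldsymbol\eta+h\|_n^2+\lambda\|\widehat u\|^2\big)=O_p(1),\qquad \lambda^2\|\widehat u\|^2=O_p(n^{-1}+\Delta^{1+\rho}).
$$

The length bound follows because $\Delta^{1+\rho}\le C(\Delta_1^{1+\rho}+\Delta_2)$. ∎

**Proof of the upper bound in Theorem 4.** Now $\lambda\ge\lambda_0$, so Lemma 3 gives $T+\lambda I\preceq O_p(1)\widehat M$ and $M\preceq O_p(1)\widehat M$. Multiply the identity in Lemma 3(b) by $\widehat M^{-1/2}$ and use (S.1). This yields

$$
\|T^{1/2}(\widehat\beta-\beta_0)\|\le O_p(1)\Big\{\Big\|(T+\lambda I)^{-1/2}\frac1n\sum_i\epsilon_iW_i\Big\|+\|r\|_n+\frac{\|\xi\|}{\sqrt\lambda}\Big\}.
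$$

The first norm on the right has second moment at most $\mathcal N(\lambda)/n\le C\lambda$. Thus $E^*\langle W^*,\widehat\beta-\beta_0\rangle^2=O_p(\lambda)$.

The component of $\langle W^*,\widehat\beta-\beta_0\rangle$ orthogonal to $\mathcal A$ is $\boldsymbol\eta^{*\top}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)$. By (A3), $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2=O_p(\lambda)$. Consequently $E^*\langle U^*,\widehat H-H_0\rangle^2=O_p(\lambda)$, and (S.2) completes the proof. ∎

### S3. Lower bounds in Theorems 1 and 3

A *sign* is a random variable with values in $\{-1,1\}$. In all the constructions, $Y$ is a sign and the coordinates of $\mathbf Z$ are independent symmetric signs. We write $\mathrm{TV}$ for total variation distance and $\mathrm H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma 4.** *Let $S$ be a sign with mean $\bar s\in[-1/2,1/2]$, and let $B$ have probability mass function $P_S$ given $S$. For $\sigma=\pm1$, let $Y$ be a sign with*

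$$
E[Y|S,B]=y+\sigma\mu(S-\bar s)\in[-1/2,1/2],
$$

*where $y$ and $\mu>0$ are constants. The Kullback–Leibler divergence between the two laws of $(B,Y)$ is at most $C\mu^2\mathrm H^2(P_+,P_-)$.*

*Proof.* Let $\psi=(P_+-P_-)/(P_++P_-)$, evaluated at $B$. Bayes' formula gives

$$
|E[S|B]-\bar s|=\frac{(1-\bar s^2)|\psi|}{1+\bar s\psi}\le2|\psi|.
$$

Also, $E\psi^2\le\sum(P_+-P_-)^2/(P_++P_-)\le2\mathrm H^2(P_+,P_-)$. The divergence between two signs with means $y_1,y_2\in[-1/2,1/2]$ is at most $\frac43(y_1-y_2)^2$. Apply this conditionally on $B$. ∎

We construct three pairs of laws in $\mathcal D_\rho$, each indexed by $\sigma=\pm1$. Only the first is needed when $m=\infty$.

*Pair 0.* Let $X$ be deterministic and $E[Y|X,\mathbf Z]=\sigma cn^{-1/2}Z_1$. The divergence between the two samples is at most $Cc^2$.

*Common form of Pairs 1 and 2.* Let $S$ be a sign with $E[S|\mathbf Z]=\gamma Z_1$. Given $(S,\mathbf Z)$, draw $x$ from a law $\pi_S$ on $[0,1]$. Let $X$ be the distribution function with mass $x$ at the origin and mass $1-x$ at $(1,\ldots,1)$. Then $X(t)=x$ for almost every $t$, and the replicates reduce to a $\mathrm{Binomial}(m,x)$ count $B$. Denote the law of $B$ given $S$ by $P_S$.

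Suppose that $\|f\|_s\le1$ and that $f=\pm\mu$ on the support of $\pi_\pm$, where $0<\mu\le1/4$. Take $\gamma=\mu^\rho/2$ and

$$
E[Y|X,\mathbf Z]=\sigma\mu(S-\gamma Z_1).
$$

This is model (1.1) with $F_0(t,x)=\sigma f(x)$ and $\theta_{01}=-\sigma\mu\gamma$.

Here $E[Z_1|X]=\gamma S=\Phi_{\gamma f/\mu}(X)$, so $\bar{\mathbf Z}=(\gamma S,0,\ldots,0)^\top$ and $\Sigma_1\succeq\frac34I$. Furthermore,

$$
\omega(\lambda)\le\gamma^2\min(1,\lambda/\mu^2)\le\lambda^\rho .
$$

Both laws therefore lie in $\mathcal D_\rho$. Their values of $\theta_{01}$ differ by $\mu^{1+\rho}$, and their functional parts are at $L^2$ distance $2\mu$. By Lemma 4, applied conditionally on $\mathbf Z$, the divergence between the samples is at most $Cn\mu^2\mathrm H^2(P_+,P_-)$.

*Pair 1.* Take $\mu=c(nm)^{-1/4}$ and $f(x)=x-1/2$, and let $\pi_\pm$ be the point mass at $1/2\pm\mu$. Subadditivity of $\mathrm H^2$ over the $m$ draws gives $\mathrm H^2(P_+,P_-)\le8m\mu^2$. The divergence is at most $Cc^4$, and $\mu^2=c^2\Delta_1$.

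*Pair 2.* Put

$$
D=\min(m+1,\lceil2\log n\rceil),\qquad h=\frac1{8\sqrt{mD}},\qquad x_j=\frac12+jh\quad(0\le j\le D).
$$

All the $x_j$ lie in $[1/2,3/4]$. Let $\pi_+$ and $\pi_-$ give mass $2^{1-D}\binom Dj$ to $x_j$ for even and odd $j$, respectively. Take $f(x)=\mu\cos\{\pi(x-1/2)/h\}$ with $\mu=ch^s$. For small $c$, we have $\|f\|_s\le1$ and $\mu^2\asymp\Delta_2$.

Let $b_k(x)$ be the $\mathrm{Binomial}(m,x)$ probabilities. Differentiate the identity

$$
\sum_k\frac{b_k(x+y)b_k(x+y')}{b_k(x)}=\Big\{1+\frac{yy'}{x(1-x)}\Big\}^m
$$

$D$ times in each of $y$ and $y'$ at zero. By the Cauchy–Schwarz inequality, for $x\in[1/2,3/4]$,

$$
\Big\{\sum_k|b_k^{(D)}(x)|\Big\}^2\le(D!)^2\binom mD\{x(1-x)\}^{-D}\le(16mD/3)^D .
$$

Up to sign, $P_+(k)-P_-(k)$ is $2^{1-D}$ times the $D$th difference of $b_k$ with step $h$. This difference is $h^D$ times an average of $b_k^{(D)}$, with weights that do not depend on $k$. It vanishes if $D=m+1$. Otherwise, $D\ge2\log n$ and $\mathrm{TV}(P_+,P_-)\le(h/2)^D(16mD/3)^{D/2}\le\exp(-D)$. In both cases,

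$$
\mathrm{TV}(P_+,P_-)\le n^{-2}. \tag{S.7}
$$

Since $\mathrm H^2\le2\,\mathrm{TV}$, the divergence between the samples is at most $C/n$.

Given $\varepsilon>0$, Pinsker's inequality shows that the two samples in each pair are within total variation distance $\varepsilon$, provided $c$ is small and $n$ is large.

**Proof of the lower bound in Theorem 1.** Under one law of each pair, any estimator errs by at least half the separation with probability at least $(1-\varepsilon)/2$. The squared separations are of order $n^{-1}$, $\Delta_1^{1+\rho}$, and $\Delta_2^{1+\rho}$. Choose the pair with the largest separation. ∎

**Proof of the lower bound in Theorem 3.** Suppose that $P\in\mathcal D_\rho$ and $P'\in\mathcal D_0$ generate samples within total variation distance $\varepsilon<1-2\alpha$. Under $P$, the interval $\mathcal I$ contains both values of $\theta_{01}$ with probability at least $1-2\alpha-\varepsilon$. Pairs 0 and 1 therefore give the terms $n^{-1}$ and $\Delta_1^{1+\rho}$.

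For the term $\Delta_2$, let $P'$ be the law in Pair 2 with $\sigma=1$ and $\gamma=1/2$, so that $P'\in\mathcal D_0$. Let $P$ have the same law of $X$, with $(\mathbf Z,Y)$ uniform on $\{-1,1\}^{p+1}$ and independent of $X$. Under $P$, we have $\boldsymbol\theta_0=0$ and $\omega=0$, so $P\in\mathcal D_\rho$.

Under $P'$, the vector $(\mathbf Z,Y)$ is also uniform, because $E[S-\gamma Z_1|\mathbf Z]=0$. Under both laws, $B$ given $(\mathbf Z,Y)$ follows a mixture of $P_+$ and $P_-$. By (S.7), the samples are within total variation distance $1/n$. The two values of $\theta_{01}$ differ by $\mu/2\asymp\Delta_2^{1/2}$. ∎

### S4. Proof of Theorem 2(ii)

We place a version of Pair 1 at each of infinitely many scales within one design. The final step is the randomization argument used for individual lower bounds by Antos et al. (2000).

Given $\mathbf Z$, let $S_1,S_2,\ldots$ be independent signs with means $\gamma_kZ_1$, where $\gamma_k=4^{-k}$. For numbers $\delta_k\in(0,1/6]$ chosen below, put $x_0=1$ and $x_k=2^{-k}(1+\delta_kS_k)$. Let $X$ be the distribution function with mass $x_k-x_{k+1}$ at $(2^{-k},0,\ldots,0)$, for $k\ge0$. This mass is at least $2^{-k-2}$. For $k\ge1$, we have $X(t)=x_k$ when $t_1\in I_k=[2^{-k},2^{1-k})$.

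By Bayes' formula and subadditivity of $\tanh$,

$$
|E[Z_1|X]|=\Big|\tanh\Big(\sum_kS_k\,\mathrm{artanh}\,\gamma_k\Big)\Big|\le\sum_k\gamma_k=\frac13 .
$$

Hence $\Sigma_1\succeq E\,\mathrm{Var}(\mathbf Z|X)\succeq\frac89I$, and (A3) holds.

Let $\chi_k$ be a smooth function supported in $I_k$ with integral one. Put $F_k(t,x)=\chi_k(t_1)(2^kx-1)$, so that $\Phi_{F_k}(X)=\delta_kS_k$. Choose $a_k>0$ such that

$$
a_k\max(1,\|F_k\|_s,\|F_k\|_k)\le2^{-k}.
$$

This choice does not involve $\delta_k$. Fix a small $c\le1/6$. Since $\liminf m_n/n=0$, there are integers $n_1<n_2<\cdots$ such that $\delta_k=c(n_km_{n_k})^{-1/4}$ satisfies

$$
\sqrt{n_k}\,a_k\delta_k\gamma_k\ge k. \tag{S.8}
$$

The law of $(X,\mathbf Z)$ is now fixed.

For $\sigma\in\{-1,1\}^{\mathbb N}$, define $P_\sigma$ by

$$
E[Y|X,\mathbf Z]=\sum_k\sigma_ka_k\delta_k(S_k-\gamma_kZ_1)\in[-1/2,1/2].
$$

The surface $F_0=\sum_k\sigma_ka_kF_k$ is infinitely differentiable with $\|F_0\|_s\le1$, and $\theta_{01}=-\sum_k\sigma_ka_k\delta_k\gamma_k$. Thus $P_\sigma\in\mathcal D_0$.

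Changing $S_k$ alters two masses, each by $2^{1-k}\delta_k$. The squared Hellinger distance between the resulting laws of $m$ draws is therefore at most $Cm\delta_k^2$. Reveal all the $S_j$ with $j\ne k$ to the statistician, and apply Lemma 4 conditionally on these signs and $\mathbf Z$. At sample size $n_k$, two laws that differ only in $\sigma_k$ then have divergence at most $Cn_km_{n_k}\delta_k^4=Cc^4$. For small $c$, their total variation distance is at most $1/2$.

The corresponding values of $\theta_{01}$ differ by $2a_k\delta_k\gamma_k$. Let the $\sigma_k$ be independent symmetric signs. By (S.8), for any estimator and every $k$,

$$
E_\sigma P_\sigma\{\sqrt{n_k}\,|\widetilde\theta_1-\theta_{01}|\ge k\}\ge1/4 .
$$

By the reverse Fatou lemma, there is one $\sigma$ for which the limit superior of these probabilities is at least $1/4$. Under this $P_\sigma$, the sequence $\sqrt n(\widetilde\theta_1-\theta_{01})$ is not bounded in probability. ∎

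### S5. Lower bound in Theorem 4

Pairs 1 and 2 with $\rho=1$ give the terms $\Delta_1$ and $\Delta_2$. It remains to obtain $\lambda_0$, and for this we may assume that $X$ is observed.

Put $\ell=1/(d+1)$, and let $(a,\mathbf b)$ be uniform on $[0,\ell]^{d+1}$ and independent of $\mathbf Z$. Place mass $a$ at the origin, spread mass $b_l$ uniformly along the $l$th edge of $\mathcal T$ through the origin, and place the remaining mass at $(1,\ldots,1)$. Then $X(t)=a+\mathbf b^\top t$ almost everywhere.

Take nonzero smooth functions $\chi\ge0$ and $\varphi$, compactly supported in $(0,1)^d$ and $(0,1)$, respectively. For $\nu=(j,k)\in\{0,\ldots,J-1\}^{d+1}$, define

$$
F_\nu(t,x)=\chi(Jt-j)\varphi^{(d)}(Jx-k).
$$

Let $\mathbf G$ be the Gram matrix of the variables $\Phi_{F_\nu}(X)$. We claim that, for large $J$,

$$
\|\mathbf G\|_{op}\le CJ^{-2d-1},\qquad tr(\mathbf G)\ge cJ^{-d}. \tag{S.9}
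$$

For the first bound, let $F=\sum_\nu z_\nu F_\nu$. Then $F=J^{-d}\partial_x^dF^\circ$, where $F^\circ$ is the same sum with $\varphi$ in place of $\varphi^{(d)}$. Extend both functions by zero, and write $\mathcal F$ for the Fourier transform. The transform of $a\mapsto\int F(t,a+\mathbf b^\top t)\,dt$ at $y$ is $\mathcal FF(-y\mathbf b,y)$. Integrating over all $(a,\mathbf b)\in\mathbb R^{d+1}$ and using Plancherel's theorem gives

$$
E\Phi_F(X)^2\le C\iint|y|^{-d}|\mathcal FF(u,y)|^2\,du\,dy=CJ^{-d}\iint|\mathcal FF|\,|\mathcal FF^\circ|\le CJ^{-2d-1}\|z\|^2 .
$$

The last step uses the Cauchy–Schwarz inequality and the disjoint supports of the summands.

For the second bound, note that

$$
\Phi_{F_\nu}(X)=J^{-d}\Psi(Ja+\mathbf b^\top j-k,\mathbf b),\qquad \Psi(y,\mathbf b)=\int\chi(u)\varphi^{(d)}(y+\mathbf b^\top u)\,du .
$$

The function $\Psi$ is continuous, vanishes for $|y|\ge1$, and is not identically zero at $\mathbf b=0$. If $a\in[\ell/4,\ell/2]$ and $J$ is large, then $Ja+\mathbf b^\top j\in[1,J-1]$. The sum of $\Psi^2$ over $0\le k<J$ then equals its sum over all integers $k$. That sum has period $1/J$ in $a$ and mean $\int\Psi(y,\mathbf b)^2dy$. Integrating over $(a,\mathbf b)$ gives $\sum_kE\Phi_{F_{(j,k)}}(X)^2\ge cJ^{-2d}$ for each $j$. This proves (S.9).

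Now take $\boldsymbol\theta_0=0$ and $F_0=\delta\sum_\nu z_\nu F_\nu$, where $z\in[-1,1]^{J^{d+1}}$ and $\delta=cJ^{-s}$. For small $c$, we have $\|F_0\|_s\le1/2$, and these laws lie in $\mathcal D_1$. The Fisher information for $z$ in the sample is at most $2n\delta^2\mathbf G$. Give the $z_\nu$ independent priors with density $\cos^2(\pi z_\nu/2)$, which has information $\pi^2$.

Projecting an estimator on this convex family in $L^2$ cannot increase its risk. We may therefore assume that the estimator corresponds to some $\widetilde z$ in the cube, so that $\mathcal R=\delta^2(\widetilde z-z)^\top\mathbf G(\widetilde z-z)$. The van Trees inequality (Gill and Levit, 1995) gives, for each vector $y$,

$$
E\{y^\top(\widetilde z-z)\}^2\ge\frac{\|y\|^2}{2n\delta^2\|\mathbf G\|_{op}+\pi^2}.
$$

The denominator is bounded, by (S.9) and the choice of $J$. Summing over the columns $y$ of $\mathbf G^{1/2}$ gives $E\mathcal R\ge c\delta^2tr(\mathbf G)\ge cJ^{-2s-d}$.

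We also have the deterministic bound $\mathcal R\le4\delta^2J^{d+1}\|\mathbf G\|_{op}\le CJ^{-2s-d}$. Together, the two bounds imply that, for some $z$, the event $\mathcal R\ge cJ^{-2s-d}$ has probability at least $c$. Since $J^{-2s-d}\asymp\lambda_0$, the proof is complete. ∎

## References

Antos, A., Györfi, L. and Kohler, M. (2000) Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, **83**, 91–100.

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020) Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023) Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

Cai, T. T. and Low, M. G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

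Cai, T. T. and Yuan, M. (2012) Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201–1216.

Crainiceanu, C. M., Staicu, A.-M. and Di, C.-Z. (2009) Generalized multilevel functional regression. *Journal of the American Statistical Association*, **104**, 1550–1561.

Datta, A. and Zou, H. (2017) CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, **45**, 2400–2426.

Delaigle, A., Hall, P. and Meister, A. (2008) On deconvolution with repeated measurements. *Annals of Statistics*, **36**, 665–685.

DeVore, R. A. and Lorentz, G. G. (1993) *Constructive Approximation*. Berlin: Springer.

Fan, J. and Truong, Y. K. (1993) Nonparametric regression with errors in variables. *Annals of Statistics*, **21**, 1900–1925.

Ferraty, F. and Vieu, P. (2006) *Nonparametric Functional Data Analysis: Theory and Practice*. New York: Springer.

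Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Hahn, J. and Newey, W. (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, **72**, 1295–1319.

Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation. *Annals of Statistics*, **49**, 3206–3227.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Liu, X., Lu, W., Lian, H., Liu, Y. and Zhu, Z. (2022) Partially linear additive functional regression. *Statistica Sinica*, doi:10.5705/ss.202020.0418.

McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014) Functional generalized additive models. *Journal of Computational and Graphical Statistics*, **23**, 249–269.

Müller, H.-G., Wu, Y. and Yao, F. (2013) Continuously additive models for nonlinear functional regression. *Biometrika*, **100**, 607–622.

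Szabó, Z., Sriperumbudur, B. K., Póczos, B. and Gretton, A. (2016) Learning theory for distribution regression. *Journal of Machine Learning Research*, **17**(152), 1–40.

Tian, K., Kong, W. and Valiant, G. (2017) Learning populations of parameters. *Advances in Neural Information Processing Systems*, **30**.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019) Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Wang, X. and Ruppert, D. (2015) Optimal prediction in an additive functional model. *Statistica Sinica*, **25**, 567–589.

Xie, F. and Ogden, T. (2026) Bias correction for scalar-on-density regression models. arXiv:2606.04523.

Yan, S. and Yao, F. (2026) Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
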